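# On the Limits of First-Order Receding Horizon Control: Sharp Thresholds for Input Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

Westenbroek, Simchowitz, Jordan and Sastry showed that nonlinear receding horizon control (RHC) can be stabilizing when its plans are only first-order stationary. Their result covers Lipschitz systems with smooth, strongly convex running costs, uniformly stabilizable linearizations, and a drift term that can be cancelled by an input of size at most $L_x|x|+L_u|u|$. It requires the input nonlinearity $L_u$ to be small, and they asked whether this is necessary. We show that the requirement cannot be dropped, and we find its exact worst-case limit in this class.

For given $L_x>0$ and given curvature bounds on the costs, there is an explicit threshold for $L_u$. Below it, all stationary plans decay exponentially. At or above it, some system and cost admit a stationary plan that never moves. If the costs may be redesigned, the threshold is exactly $1$. For $L_u<1$, a cheap quadratic input cost always works. For $L_u=1$, we construct one smooth system, with one state and two inputs, on which *every* admissible cost has non-decaying strict $L^\infty$-local minimizers at all long horizons. In both constructions, a planner allowed by the original model fails to stabilize the closed loop.

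## 1 Introduction

A receding horizon controller repeatedly solves a finite-horizon optimal control problem and applies the beginning of the solution. For nonlinear systems this problem is nonconvex, and a derivative-based solver certifies only that its plan is nearly stationary. When such a controller misbehaves, the usual remedies are to lengthen the horizon, lower the input penalty or raise the terminal penalty. It is therefore useful to know when tuning can make every stationary plan a stabilizing one.

Westenbroek, Simchowitz, Jordan and Sastry [1] gave sufficient conditions. They assume convex costs, uniformly stabilizable linearizations and a *matching condition*: the affine term in the first-order expansion of the dynamics can be cancelled by an input of size at most $L_x|x|+L_u|u|$. They also require $L_x$ and $L_u$ to be small relative to the curvature of the costs. The requirement on $L_x$ can always be met by making control cheap. The requirement on $L_u$ cannot, and they leave its necessity open (condition (5) of their introduction).

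This paper answers that question. Within the class of systems and costs of [1], recalled in Section 2, we prove the following.

- **For fixed curvature bounds, we find the exact admissible region** (Theorem 1). For the running cost $\frac q2|x|^2+\frac r2|u|^2$ and $L_x>0$, it is
$$L_u+\frac{rL_x^2}{4q}<1 .$$
Strictly beyond the boundary, our example traps every sufficiently accurate, continuously descending solver, including gradient flow. This holds for short replanning intervals, every horizon and an open set of initial guesses (Theorem 4).

- **At $L_u=1$, one system defeats all admissible costs** (Theorem 2). The system is a bounded smooth perturbation of an integrator, and it is fixed before the costs are chosen. Whatever the state, input and terminal costs, every sufficiently large positive initial state has non-decaying strict $L^\infty$-local minimizers at all long horizons. Some planner satisfying the assumptions of [1] then keeps the closed loop away from the origin forever (Theorem 3).

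- **The second obstruction needs two inputs and a solver that is local in the input** (Proposition 1). Consider Lipschitz systems in feedback linearizing coordinates with uniformly surjective input gain. Cheap control removes any restriction on $L_u$ if the input is scalar, or if plans satisfy Pontryagin's minimum principle.

The system of Theorem 2 contains a periodic row of small discs in input space, inside which the input map is twisted. Every input in these discs pushes the state away from the origin. Far along the row, the gradient of an admissible input cost is nearly constant over one period in relative terms, whereas the gradient of the dynamics points in every direction. Some disc therefore balances the two, however the cost was chosen.

The thresholds are worst-case statements, and a particular system may behave well beyond them. We also do not claim that gradient flow selects the plans of Theorem 2 in closed loop.

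**Further Background.** Classical guarantees for RHC without terminal constraints assume globally optimal plans [2, 3], as does the cheap control analysis of [4]. Suboptimal plans suffice when terminal conditions and a feasible initial plan are available [5]. Local turnpike theory describes extremals near a given steady state [6, 7, 8], and spurious local minima in discrete-time optimal control are studied in [9]. The closest work remains [1]. Its two counterexamples to stability have a constant input matrix and specially chosen costs, so they do not address input nonlinearity.

Several of our tools are classical. Pairing the state with the costate goes back to the stability theory of Hamiltonian systems in economics [10, 11]. We also use the standard inequality for smooth strongly convex functions [12] and Mangasarian's sufficiency argument [13]. Our first example is designed around a prescribed solution of the Hamilton–Jacobi equation, as in the converse method of [14]. The passage from a cost-to-go bound to exponential stability follows [1].

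## 2 Preliminaries

We consider systems $\dot x=F(x,u)$ with $x\in\mathbb R^n$ and $u\in\mathbb R^m$. For a bounded measurable input and $x(0)=x_0$, let
$$J_T(u;x_0)=\int_0^T\ell(x(t),u(t))\,dt+V(x(T)),\qquad \ell(x,u)=Q(x)+R(u).\tag{1}$$
We write $|\cdot|$ for Euclidean and operator norms, and $\|\cdot\|_2$ for the $L^2$ norm.

**Assumption 1.** $F$ is $C^1$, $F(0,0)=0$, and $|F_x|,|F_u|\le L_F$.

**Assumption 2.** $Q,R,V$ are $C^2$ and vanish at the origin together with their gradients. Their Hessians have eigenvalues in $[\alpha_Q,\beta_Q]$, $[\alpha_R,\beta_R]$ and $[0,\beta_V]$ respectively, where $\alpha_Q,\alpha_R>0$.

We call such costs *admissible*. The vanishing of the gradients is implicit in [1].

### 2.1 Linearizations and Stationary Points

Along a trajectory, put $A(t)=F_x(x(t),u(t))$ and $B(t)=F_u(x(t),u(t))$. The $L^2$ gradient $G$ of $J_T(\cdot\,;x_0)$ is given by
$$G=\nabla R(u)+B^\top p,\qquad -\dot p=A^\top p+\nabla Q(x),\qquad p(T)=\nabla V(x(T)).\tag{2}$$

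**Definition 1.** An input is an *$\epsilon$-first-order stationary point* ($\epsilon$-FOS) if $\|G\|_2\le\epsilon$, and a *FOS* if $G=0$. A system and cost have *decaying stationary points* if there is $C>0$, independent of $T$, $x_0$ and $\epsilon$, such that every $\epsilon$-FOS satisfies
$$|x(t)|^2\le C\big(e^{-t/C}|x_0|^2+\epsilon^2\big),\qquad 0\le t\le T.\tag{3}$$

**Assumption 3.** There is $\gamma>0$ with the following property. Along every trajectory, of any length $T$, the system $\dot{\hat x}=A\hat x+B\hat u$ has a solution with $\hat x(0)=x(0)$ and
$$\|\hat x\|_2^2+\|\hat u\|_2^2+|\hat x(T)|^2\le\gamma|x(0)|^2 .$$

### 2.2 The Drift Term and a Pairing Identity

The *drift term* is $d=F-F_xx-F_uu$. Put $w=F_u^\dagger d$, where $\dagger$ denotes the pseudoinverse.

**Assumption 4.** There are $L_x>0$ and $L_u\ge0$ such that, everywhere, $d\in\operatorname{range}(F_u)$ and $|w|\le L_x|x|+L_u|u|$.

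**Remark 1.** Suppose that $n=1$, Assumption 1 holds and $\inf|F_u|>0$. Then the feedback $\hat u=-B^\dagger(A+1)\hat x$ verifies Assumption 3. The range condition is automatic, and $|w|=|d|/|F_u|$.

Under Assumption 4 we have $\dot x=Ax+B(u+w)$. Thus $(x,u+w)$ solves the linearized dynamics and can be used in the following identity.

**Lemma 1.** *If $\dot\xi=A\xi+B\nu$ on $[t,T]$ with $\nu\in L^2$, then*
$$\int_t^T\big(\nabla Q(x)\cdot\xi+\nabla R(u)\cdot\nu\big)+\nabla V(x(T))\cdot\xi(T)=p(t)\cdot\xi(t)+\int_t^TG\cdot\nu.\tag{4}$$

*Proof.* By (2), $\frac{d}{dt}(p\cdot\xi)=-\nabla Q\cdot\xi+(G-\nabla R)\cdot\nu$. Integrate. ∎

## 3 Sharp Conditions for Exponentially Decaying Stationary Points

### 3.1 The Two Thresholds

Theorem 1 of [1] states that Assumptions 1–4 imply decaying stationary points provided that
$$L_u^2\le\theta\,\frac{\alpha_R}{\beta_R},\qquad L_x^2\le\theta\,\frac{\alpha_Q}{\beta_R},\tag{5}$$
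with $\theta=1/8$. To state the exact condition, define
$$\Gamma(s)=\frac{s^2+\alpha_R\beta_R}{s(\alpha_R+\beta_R)},\qquad L^\star=\min_{\alpha_R\le s\le\beta_R}\Big(\Gamma(s)-\frac{sL_x^2}{4\alpha_Q}\Big).\tag{6}$$

**Theorem 1.** *Fix $\alpha_Q>0$, $0<\alpha_R\le\beta_R$, $L_x>0$ and $L_u\ge0$.*

*(a) If $L_u<L^\star$, then every system and cost satisfying Assumptions 1–4 with these constants have decaying stationary points.*

*(b) Let $L_u\ge L^\star$ and $v>0$. There are a system with $n=1$, $m=2$ and quadratic costs, with $V(x)=\frac v2x^2$, that satisfy Assumptions 1–4 with these constants and have the following property. A constant input holds the state at $1$ and is a FOS of $J_T(\cdot\,;1)$ for every $T$. The system is $C^\infty$ if $L_u>L^\star$.*

For $R=\frac r2|u|^2$ we have $L^\star=1-rL_x^2/(4\alpha_Q)$. Any $L_u<1$ is therefore handled by taking $r$ small. Our main example shows that at $L_u=1$ there may be no admissible cost that works.

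**Theorem 2.** *For every $L_x>0$ there is a $C^\infty$ system with $n=1$, $m=2$ and $F(x,0)\equiv0$ that satisfies Assumptions 1, 3 and 4 with $L_u=1$ and has the following property.*

*For every admissible cost and every sufficiently large $x_0$, there is $T_0$ such that, whenever $\delta>0$ and $T\ge T_0+\delta$, the functional $J_T(\cdot\,;x_0)$ has a FOS $u$ for which:*

1. *$u$ is a strict local minimizer in $L^\infty$;*
2. *$x(t)\ge x_0-1$ on $[0,T]$;*
3. *$x(\delta)=x_0$, and $\ell(x(t),u(t))\le Q(x(T))$ on $[0,\delta]$.*

*In particular, no admissible cost gives decaying stationary points.*

Property 3 is used for the closed loop in Section 4.

**Remark 2.** A footnote in [1] asserts that any $\theta\in(0,1)$ may be used in (5). The exact range is $\theta<12-8\sqrt2\approx0.686$, that is, $\sqrt\theta+\theta/4<1$. Indeed, $\Gamma(s)\ge\max\{\sqrt{\alpha_R/\beta_R},\,s/\beta_R\}$ on $[\alpha_R,\beta_R]$, so (5) implies
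$$L_u+\frac{sL_x^2}{4\alpha_Q}\le\Big(\sqrt\theta+\frac\theta4\Big)\Gamma(s).$$
Conversely, if $\sqrt\theta+\theta/4\ge1$, take $\alpha_R=\beta_R$ with equality in (5) and apply Theorem 1(b).

### 3.2 Proof of Theorem 1(a)

Let $\mathcal V(t)=\int_t^T\ell+V(x(T))$ be the remaining cost of a plan. We use two lemmas, which hold under Assumptions 1–4 and are proved in the Appendix.

**Lemma 2.** *If $L_u<L^\star$, there is $\mu\in(0,1]$ such that, for all $(x,u)$,*
$$\nabla Q(x)\cdot x+\nabla R(u)\cdot(u+w)\ge\mu\,\ell(x,u).\tag{7}$$

**Lemma 3.** *If (7) holds almost everywhere along an $\epsilon$-FOS, then $\mathcal V(t)\le C_1(|x(t)|^2+\epsilon^2)$ on $[0,T]$. Here $C_1$ depends only on $\mu$ and the constants in Assumptions 1–4.*

Put $c_1=\alpha_Q/(2C_1)$. The lemmas give $-\dot{\mathcal V}\ge\frac{\alpha_Q}{2}|x|^2\ge c_1(\mathcal V-C_1\epsilon^2)$, and hence
$$\mathcal V(t)\le e^{-c_1t}\mathcal V(0)+C_1\epsilon^2.\tag{8}$$

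Assumptions 1 and 2 give $\big|\frac{d}{dt}|x|^2\big|\le C_2\ell$ for a constant $C_2$. If $T\ge1$, compare $|x(t)|^2$ with its average over the unit interval starting at $\max\{t-1,0\}$. This yields
$$|x(t)|^2\le C_3\,\mathcal V(\max\{t-1,0\}),\qquad C_3=C_2+2/\alpha_Q.\tag{9}$$
Now (3) follows from (8), (9) and Lemma 3 at $t=0$. If $T<1$, use $|x(t)|^2\le|x_0|^2+C_2\mathcal V(0)$ instead. ∎

### 3.3 Connection to Feedback Linearization

The proof uses the smallness of $L_u$ only through (7). This tells us what a counterexample to all costs must look like. Consider systems in linearizing coordinates,
$$F(x,u)=\hat Ax+\hat B\psi(x,u).\tag{10}$$
Here $(\hat A,\hat B)$ is stabilizable and $\hat B$ has full column rank. The map $\psi$ is $C^1$, with $\psi(0,0)=0$, $|\psi_x|,|\psi_u|\le L$ and $\psi_u\psi_u^\top\succeq\sigma^2I$ for some $\sigma>0$.

**Proposition 1.** *For such a system, take an admissible cost with $\beta_R<\alpha_Q\sigma^3/(4L^3)$.*

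*(a) If $m=1$, then the system and cost have decaying stationary points.*

*(b) For any $m$, the bound (3) holds, with $\epsilon=0$ and a uniform $C$, for every FOS satisfying*
$$R(u)+p\cdot F(x,u)\le p\cdot F(x,0)\quad\text{almost everywhere}.\tag{11}$$

Condition (11) says that the planned input gives a Hamiltonian no larger than the zero input does. It follows from the minimum principle. The system of Theorem 2 has the form (10), with $\hat A=0$ and $\hat B=1$. With cheap control, all of its Pontryagin extremals therefore decay, although some strict $L^\infty$-local minimizers do not.

### 3.4 Counterexamples

The first two constructions prove Theorem 1(b) and Theorem 2. The third concerns state-dependent input gains, another question raised in [1].

#### 3.4.1 A Stationary Equilibrium at the Threshold

**The costs.** Write $q=\alpha_Q$ and $M=\operatorname{diag}(\alpha_R,\beta_R)$. Take $Q=\frac q2x^2$, $R=\frac12u^\top Mu$ and $V=\frac v2x^2$.

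Let $s$ attain the minimum in (6), and choose a unit vector $e$ with $|Me|=s$. Since $(M-\alpha_RI)(M-\beta_RI)=0$, we have $e^\top Me=s\Gamma(s)$. Set
$$\zeta_*=\frac{2q}{sL_x},\qquad u_*=\zeta_*e,\qquad y=Mu_*,\qquad \rho=y\cdot u_*,\qquad \ell_*=\ell(1,u_*)=\frac{q+\rho}2 .$$
Substitution gives
$$|y|(L_x+L_u\zeta_*)-2\ell_*=s\zeta_*^2\,(L_u-L^\star)\ge0.\tag{12}$$

**Two auxiliary functions.** We choose a smooth nondecreasing $\omega:\mathbb R\to\mathbb R$ that vanishes on $(-\infty,0]$, is eventually constant, and satisfies
$$\omega(\zeta_*)=1,\qquad 2\ell_*\omega(\zeta)\le\lambda|y|(L_x+L_u|\zeta|)\tag{13}$$
for some $\lambda\le1$. Equation (12) makes this possible in both cases.

- If $L_u=L^\star$, take $\lambda=1$. Let $\omega$ agree with $|y|(L_x+L_u\zeta)/(2\ell_*)$ near $\zeta_*$ and lie at or below it on $[0,\infty)$.
- If $L_u>L^\star$, take $\lambda<1$ close to $1$. Let $\omega$ rise from $0$ to $1$ on a short interval ending at $\zeta_*$, and equal $1$ afterwards.

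Let $K=\ell_*\max\omega'/|y|$ and $\eta_0=\min\{\frac12,\frac1{4K}\}$. Define $h(x)=1-x^{-2}$ for $x\ge1$ and $h(x)=0$ for $x\le\exp(-\eta_0)$. In between, put
$$h(x)=-2\eta_0\tau(1-\tau)^2,\qquad \tau=-\frac{\log x}{\eta_0}\in[0,1].$$
On this middle interval $xh'=2(1-\tau)(1-3\tau)$, so $h$ is $C^1$. Writing $h_-=\max\{-h,0\}$, we have there
$$\tfrac12|xh'|\le1-\tfrac\tau2,\qquad Kh_-\le\tfrac\tau2(1-\tau)^2\le\tfrac14.$$
For $x\ge1$ we have $|xh'|\le2$ and $h_-=0$. Hence, everywhere,
$$\tfrac\lambda2|xh'|+Kh_-\le1,\qquad Kh_-\le\tfrac12.\tag{14}$$

When $\lambda<1$, both inequalities have uniform slack. In that case we make a $C^1$-small change to $h$ on $[\frac12,1]$, preserving (14), so that $h$ is $C^\infty$ and equals $1-x^{-2}$ on a neighborhood of $[1,\infty)$.

**The system.** Define
$$vF(x,u)=\rho x-y\cdot u-\ell_*\,x\,h(x)\,\omega\Big(\frac{e\cdot u}{x}\Big),\tag{15}$$
where the last term is zero for $x\le\frac12$. The functions $h$, $xh'$, $\omega$, $\omega'$ and $\zeta\omega'(\zeta)$ are bounded, so Assumption 1 holds. Differentiating gives
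$$vF_u^\top=-y-\ell_*h\,\omega' e,\qquad vd=\ell_*x^2h'\omega .$$
Because $y\cdot e>0$, we have $|vF_u|\ge|y|(1-Kh_-)\ge|y|/2$, and Remark 1 applies. By (13) and (14),
$$|w|\le\frac{\lambda|xh'|}{2(1-Kh_-)}\big(L_x|x|+L_u|u|\big)\le L_x|x|+L_u|u|.$$
Thus Assumptions 1–4 hold.

At $(1,u_*)$ we have $F=0$, $vF_u^\top=-Mu_*$ and $vF_x=\rho-2\ell_*=-q$. Therefore $x\equiv1$, $u\equiv u_*$ and $p\equiv v$ solve (2) with $G=0$, for every $T$. This proves Theorem 1(b). ∎

#### 3.4.2 One System That Defeats Every Admissible Cost

**The system.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac12]$ and $0$ on $[\frac34,\infty)$. Write $\mathbf n(\vartheta)=(\cos\vartheta,\sin\vartheta)$. For $a\in[0,1]$, $\vartheta\in[0,2\pi]$ and $z\in\mathbb R^2$, put
$$\phi_{a,\vartheta}(z)=\mathbf n\big(a\vartheta\chi(|z|)\big)\cdot z+a\kappa\,\chi(|z|)\,|z|^2 .$$
The first term is a component of a diffeomorphism that rotates each circle about the origin. Its gradient therefore never vanishes. By compactness we can fix $\kappa\in(0,1)$ so small that $|\nabla\phi_{a,\vartheta}|\ge\sigma>0$ for all $a,\vartheta,z$. If $a=0$ or $|z|\ge\frac34$, then $\phi_{a,\vartheta}(z)$ is the first coordinate of $z$.

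Fix an integer $N\ge2\pi/\kappa$. For $k\in\mathbb Z$, let
$$\vartheta_k=\frac{2\pi\,(k\bmod N)}N,\qquad z_k=(u_1-2,\;u_2+x-2k).$$
The sets $\{|z_k|<1\}$ are disjoint. Define
$$F(x,u)=\begin{cases}2+\phi_{1-\chi(x),\,\vartheta_k}(z_k)&\text{if }|z_k|<1\text{ for some }k,\\ u_1&\text{otherwise.}\end{cases}\tag{16}$$
This function is smooth, has bounded derivatives and satisfies $|F_u|\ge\sigma$. It equals $u_1$ whenever $x\le\frac12$ or $u_1<1$. So $F(x,0)=0$, and Assumptions 1 and 3 hold by Remark 1. The system is easy to stabilize: the feedback $u=(-x,0)$ gives $\dot x=-x$.

The drift term vanishes unless $x>\frac12$ and some $|z_k|<1$. At such points $|F|\le4\le8x$, so
$$|w|\le\frac{|F|+L_F|x|+|F_u||u|}{|F_u|}\le\frac{8+L_F}{\sigma}|x|+|u|.$$
This is Assumption 4 with $L_u=1$.

Replacing $F(x,u)$ by $F(x,\Lambda u)$, with $\Lambda>0$, divides $L_x$ by $\Lambda$ and preserves $L_u$. The class of admissible costs is invariant under this rescaling. It therefore suffices to prove Theorem 2 for (16).

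**Two kinds of stationary input.** Fix any admissible cost. Call $u$ *stationary at $(x,p)$* if $\nabla R(u)+pF_u(x,u)^\top=0$.

For $p\ge0$, the *inward input* is $u=(\nabla R)^{-1}(-p,0)$. We can write $\nabla R(u)=Hu$ with $H$ symmetric and $\alpha_RI\preceq H\preceq\beta_RI$. Hence $u_1\in[-p/\alpha_R,-p/\beta_R]$. Near this input $F=u_1$, so it is stationary.

The second kind lies in one of the open convex sets
$$D_k=\{(x,u):x>1,\ |z_k|<\tfrac12\}.$$
On $D_k$ we have
$$F=2+\mathbf n(\vartheta_k)\cdot z_k+\kappa|z_k|^2 .\tag{17}$$
Thus $F$ is jointly convex on $D_k$, takes values in $[1,3]$, and satisfies $F_x=F_{u_2}$. Put $c=\alpha_R/(2\beta_R)$.

**Lemma 4.** *There is $p_0>1$ with the following property. For every $\bar x\ge2$ and $\bar p\ge p_0$, there are an index $k$ and a $C^1$ map $u(x,p)$ on $\{|x-\bar x|<1,\ |p-\bar p|<1\}$ such that $u(x,p)$ is stationary at $(x,p)$, $(x,u(x,p))\in D_k$, and $-2\le F_x\le-c$ at that point.*

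The proof is in the Appendix. We call these inputs *outward*. Both kinds of input satisfy $|\nabla R(u)|\le2p$, and hence $R(u)\le2p^2/\alpha_R$.

**An invariant region.** We build the plan backward from its final time. With primes denoting derivatives of $x$ and $p$ in reversed time, the state and costate equations give
$$\begin{aligned}\text{inward:}&\quad x'\in[p/\beta_R,\;p/\alpha_R],&&p'=\nabla Q(x),\\ \text{outward:}&\quad x'\in[-3,-1],&&\nabla Q(x)-2p\le p'\le\nabla Q(x)-cp .\end{aligned}$$
Choose
$$K>\max\{\beta_V,\;2\beta_Q/c,\;\sqrt{\beta_Q\beta_R}\},\qquad \underline x>\max\{2,\;6/c,\;2p_0/\alpha_Q\}.$$
While $x\ge\underline x$, both kinds of input preserve each of the inequalities $p\ge p_0$ and $p\le Kx$:

- At $p=p_0$, we have $p'\ge\alpha_Qx-2p_0>0$.
- At $p=Kx$, the inward input gives $(p-Kx)'\le\beta_Qx-K^2x/\beta_R<0$.
- At $p=Kx$, an outward input gives $(p-Kx)'\le\beta_Qx-cKx+3K<0$.

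Starting with $p_0\le p\le Kx$, we can therefore use outward inputs for as long as $x\ge\underline x$. To do so, we reapply Lemma 4 whenever $x$ or $p$ has changed by $\frac12$. The pair $(x,p)$ and its velocity remain bounded, so finitely many applications suffice.

**The plan.** Take any $x_0\ge\underline x+1$, and choose $X>x_0$ with
$$Q(X)\ge Q(x_0)+2K^2x_0^2/\alpha_R.\tag{18}$$
Start the reversed dynamics at $(x,p)=(X,\nabla V(X))$, where $0\le p\le Kx$. Use the inward input until $p\ge p_0$. This takes finite time because $p'\ge\alpha_QX$. Then use outward inputs until $x=x_0$. Let $T_0$ be the total time elapsed.

Next we construct loops of any duration $\tau\in(0,\frac13]$, beginning at any $(x_0,p)$ with $p_0\le p\le Kx_0$. Fix an outward solution on $[0,\tau]$. Follow it until time $\tau_1$, and use the inward input for the remaining time.

The final value of $x$ depends continuously on $\tau_1$. It exceeds $x_0$ when $\tau_1=0$ and is below $x_0$ when $\tau_1=\tau$. For some $\tau_1$ it therefore equals $x_0$. On the resulting loop $x$ first decreases and then increases, so
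$$x_0-1\le x\le x_0,\qquad p_0\le p\le Kx_0 .$$
By (18), the running cost on the loop is at most $Q(X)$.

Append loops of total duration $T-T_0-\delta$, and then loops of total duration $\delta$. Reversing time gives a bounded, piecewise $C^1$ input whose trajectory starts at $x_0$, ends at $X$ and solves (2) with $G=0$. Properties 2 and 3 hold by construction.

**Local minimality.** The plan has finitely many pieces. Each lies in a compact subset of some $D_k$ or of $\{u_1<1\}$, and $F$ is convex on each of these open convex sets.

Perturb the input by $\nu$, and let $\xi$ be the resulting change in the state. If $\|\nu\|_\infty$ is small, the perturbed trajectory remains in the same sets, so $\dot\xi\ge A\xi+B\nu$. Since $p\ge0$,
$$\tfrac{d}{dt}(p\xi)\ge-\nabla Q(x)\,\xi-\nabla R(u)\cdot\nu .$$
Integrating shows that $\int_0^T(\nabla Q\,\xi+\nabla R\cdot\nu)+\nabla V\,\xi(T)\ge0$. Convexity of the costs now gives
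$$J_T(u+\nu;x_0)\ge J_T(u;x_0)+\tfrac{\alpha_R}2\|\nu\|_2^2 .$$
This is property 1, and Theorem 2 is proved. ∎

#### 3.4.3 An Arbitrarily Small Ripple in the Input Gain

The feedback linearization result of [1] assumes a constant input matrix. The next example, which lies outside Assumption 1, shows that a nearly constant one is not enough.

**Proposition 2.** *Let $\dot x=x+g(x)u$ with $g(x)=1+a\sin x$ and $0<a<1$. No admissible cost with $V=0$ gives decaying stationary points.*

*Proof.* Let $U(x)=Q(x)+R(-x/g(x))$. At $x=2\pi k$ with $k$ large,
$$U'(x)\le\beta_Qx-\alpha_Rx(ax-1)<0.$$
Let $x_*$ be the largest minimizer of $U$ on $[2\pi k,\infty)$. Then $U'(x_*)=0$, and $U>U(x_*)$ on $(x_*,\infty)$.

Stationary points correspond to orbits of the Hamiltonian
$$\mathcal H(x,p)=Q(x)+px-R^*(-g(x)p)$$
that end at $p=0$, where $R^*$ is the convex conjugate. This Hamiltonian is $C^2$ and strongly concave in $p$, with $\max_p\mathcal H=U(x)$.

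Consider the level set $\mathcal H=U(x_*)$. Its only point with $x=x_*$ is an equilibrium, and $\mathcal H_p\ne0$ at its points with $x>x_*$. Choose $X>x_*$ with $Q(X)=U(x_*)$. Then $(X,0)$ lies in this level set, and $\mathcal H_p(X,0)=X>0$.

Along the backward orbit of $(X,0)$, the state therefore decreases but never reaches $x_*$. The costate stays bounded by strong concavity. For every $T$ we obtain a FOS whose trajectory remains in $(x_*,X]$, which contradicts (3). ∎

## 4 Consequences for Receding Horizon Control

### 4.1 First-Order Receding Horizon Control

We use the scheme FO-RHC of [1]. Fix a horizon $T$ and a replanning interval $\delta\in(0,T]$. At time $k\delta$, a planner receives the current state and a warm start $\bar u_k$. It returns a plan $u_k$, which is applied for time $\delta$. The user supplies $\bar u_0$, and the later warm starts are
$$\bar u_{k+1}(t)=\begin{cases}u_k(t+\delta),&t\le T-\delta,\\0,&t>T-\delta.\end{cases}$$

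**Assumption 5.** The returned plan $u$ costs no more than the warm start, and it is an $\epsilon_0J_T(u)^{1/2}$-FOS. Here $\epsilon_0>0$ is the tolerance.

We call a planner *continuously descending* if, at every nonzero state, its output is joined to the warm start by an $L^2$-continuous path on which the cost never exceeds that of the warm start.

For systems (15) and (16), gradient flow stopped at the tolerance is such a planner; at the zero state we return the zero input. Indeed, $G$ is locally Lipschitz on $L^\infty$. Along the flow the cost is bounded, and hence so are $x$ and $p$. This gives $|G|\le\beta_R|u|+\text{const}$ and rules out blow-up. Until the tolerance is met, the cost decays at exponential rate at least $\epsilon_0^2$. Since $\inf J_T>0$ at nonzero states, the flow stops in finite time.

### 4.2 Sharp Conditions for Stability of FO-RHC

Both thresholds carry over to the closed loop.

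**Theorem 3.**

*(a) Suppose Assumptions 1–4 hold with $L_u<L^\star$, and fix $\delta>0$. For all sufficiently large $T$ and sufficiently small $\epsilon_0$, FO-RHC is globally exponentially stable, uniformly over initial guesses and planners satisfying Assumption 5.*

*(b) Take the system and cost of Theorem 1(b), and any $T\ge\delta>0$ and $\epsilon_0>0$. Some initial guess and some planner satisfying Assumption 5 give the closed-loop trajectory $x\equiv1$.*

*(c) Take the system of Theorem 2 with any admissible cost, and let $x_0,\delta,T$ be as in that theorem. For any $\epsilon_0>0$, some initial guess and some planner satisfying Assumption 5 give a $\delta$-periodic closed-loop trajectory with $x\ge x_0-1$.*

In parts (b) and (c) we choose the planner. Strictly beyond the first threshold, failure occurs for a whole class of solvers.

**Theorem 4.** *Let $L_u>L^\star$, and take the system and cost of Section 3.4.1. For every $X>1$ there is $\delta_0>0$ such that, for every $\delta\in(0,\delta_0]$ and $T\ge\delta$, there is $\bar\epsilon>0$ with the following property.*

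*For each $x_0\in[1,X]$ there is a nonempty $L^2$-open set of initial guesses from which every continuously descending planner satisfying Assumption 5 with $\epsilon_0\le\bar\epsilon$ keeps the closed-loop state above $\frac12$ for all time.*

Both proofs are in the Appendix.

## 5 Future Directions

Three questions remain. First, Theorem 4 traps gradient flow for one cost, whereas Theorem 3(c) traps a chosen planner for all costs. We do not know whether a single system in this class can trap warm-started gradient flow for all costs.

Second, Proposition 1 suggests adding the inexpensive test (11) to a derivative-based solver. It would be useful to have an algorithm that enforces it approximately, with a closed-loop guarantee.

Third, Proposition 2 treats state-dependent gains only without a terminal cost. Sharp conditions for general control-affine systems, particularly mechanical systems with Coriolis terms, are still missing.

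## Appendix

**Proof of Lemma 2.** Write $\nabla R(u)=Hu$ with $H$ symmetric and $\alpha_RI\preceq H\preceq\beta_RI$. Then $|Hu|=s|u|$ for some $s\in[\alpha_R,\beta_R]$. The inequality $(H-\alpha_RI)(H-\beta_RI)\preceq0$ gives $u^\top Hu\ge s\Gamma(s)|u|^2$. By Assumption 4, the left side of (7) is therefore at least
$$\alpha_Q|x|^2-sL_x|x||u|+s\big(\Gamma(s)-L_u\big)|u|^2 .$$
This quadratic form is positive definite exactly when $\Gamma(s)-L_u>sL_x^2/(4\alpha_Q)$. If $L_u<L^\star$, it is positive definite uniformly in $s$, by compactness. Finally, $\ell\le\frac12(\beta_Q|x|^2+\beta_R|u|^2)$. ∎

**Proof of Lemma 3.** Apply (4) to $(\xi,\nu)=(x,u+w)$. We have $\nabla V(x)\cdot x\ge V(x)$, and $\|u+w\|_{L^2[t,T]}\le C'\sqrt{\mathcal V(t)}$ for a constant $C'$. Together with (7), this gives
$$\mu\mathcal V(t)\le p(t)\cdot x(t)+C'\epsilon\sqrt{\mathcal V(t)}.$$

Now apply (4) to the pair $(\hat x,\hat u)$ supplied by Assumption 3 on $[t,T]$, with $\hat x(t)=x(t)$. Let $\beta=\max\{\beta_Q,\beta_R,\beta_V\}$. Then $|\nabla Q|^2\le2\beta Q$, and likewise for $R$ and $V$. By the Cauchy–Schwarz inequality,
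$$p(t)\cdot x(t)\le\big(\sqrt{2\beta\mathcal V(t)}+\epsilon\big)\sqrt\gamma\,|x(t)|.$$
Combine the two bounds, and absorb the terms containing $\sqrt{\mathcal V(t)}$ by Young's inequality. ∎

**Proof of Proposition 1.** Choose $\hat K$ with $\hat A+\hat B\hat K$ Hurwitz. The bounded feedback $\hat u=\psi_u^\dagger(\hat K-\psi_x)\hat x$ verifies Assumption 3. Moreover $w=\psi_u^\dagger(\psi-\psi_xx-\psi_uu)$, so Assumption 4 holds with $L_x=L_u=2L/\sigma$. By Section 3.2, it remains to verify (7) along the plans in question.

(a) Here $\psi_u$ is a scalar of constant sign, and $u+w=(\psi-\psi_xx)/\psi_u$. The mean value theorem gives
$$u(u+w)\ge\frac\sigma Lu^2-\frac{2L}\sigma|x||u|.$$
Write $\nabla R(u)=su$ with $s\in[\alpha_R,\beta_R]$. The left side of (7) is at least
$$\alpha_Q|x|^2-\frac{2sL}\sigma|x||u|+\frac{s\sigma}Lu^2 .$$
This form is uniformly positive definite, since $\beta_R<\alpha_Q\sigma^3/L^3$.

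(b) Stationarity gives $\nabla R=-\psi_u^\top\hat B^\top p$, so $|\hat B^\top p|\le\sqrt{2\beta_RR}/\sigma$. Using (11),
$$\begin{aligned}\nabla R\cdot(u+w)&=-p\cdot(F-F_xx)\ \ge\ R-\hat B^\top p\cdot\big(\psi(x,0)-\psi_xx\big)\\&\ge R-\frac{2L}\sigma\sqrt{2\beta_RR}\,|x|\ \ge\ \frac R2-\frac{4\beta_RL^2}{\sigma^2}|x|^2 .\end{aligned}$$
Since $\sigma\le L$, we have $4\beta_RL^2/\sigma^2<\alpha_Q$, and (7) follows. ∎

**Proof of Lemma 4.** Choose $t>0$ such that $\bar u=(0,t)$ satisfies $|\nabla R(\bar u)|=\bar p$. Let $\bar{\mathbf n}=-\nabla R(\bar u)/\bar p$, a unit vector. Since $\partial_2R(\bar u)\ge\alpha_Rt\ge\alpha_R\bar p/\beta_R$, its second component lies in $[-1,-2c]$.

The interval $[\bar x+t,\bar x+t+2N]$ contains $N$ consecutive even integers. Among them is some $2k$ with
$$|\mathbf n(\vartheta_k)-\bar{\mathbf n}|\le\pi/N\le\kappa/2.$$
Suppose $|x-\bar x|<1$, $|p-\bar p|<1$ and $|z_k|\le\frac12$. Then $|u-\bar u|\le2N+4$, so
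$$\Big|\frac{\nabla R(u)}p+\bar{\mathbf n}\Big|\le\frac{\beta_R(2N+4)+1}{p_0-1}<\min\{\kappa/2,\,c\},\tag{19}$$
where the last inequality fixes our choice of $p_0$.

By (17), the function $u\mapsto R(u)/p+F(x,u)$ is strongly convex on the disc $|z_k|\le\frac12$. Its gradient is
$$\Big(\frac{\nabla R(u)}p+\bar{\mathbf n}\Big)+\big(\mathbf n(\vartheta_k)-\bar{\mathbf n}\big)+2\kappa z_k .$$
On the boundary of the disc the last term has length $\kappa$, while the other two together have smaller length. The gradient thus points outward, and the unique minimizer is interior. It is stationary, and it depends on $(x,p)$ in a $C^1$ way by the implicit function theorem.

At this minimizer $F_x=F_{u_2}=-\partial_2R(u)/p$. By (19), this is within $c$ of the second component of $\bar{\mathbf n}$, and so it lies in $[-2,-c]$. ∎

**Proof of Theorem 3.** (a) Take $T\ge\max\{1,\delta\}$. Let $J_k$ be the cost of the $k$-th plan, and $x_k$ its trajectory. The zero-input tail of the next warm start, including the terminal cost, contributes at most $C_\delta|x_k(T)|^2$, where
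$$C_\delta=\tfrac12(\delta\beta_Q+\beta_V)e^{2L_F\delta}.$$
Applying (8) and (9) with $\epsilon^2=\epsilon_0^2J_k$ gives
$$J_{k+1}\le\Big[e^{-c_1\delta}+C_1\epsilon_0^2+C_\delta C_3\big(e^{-c_1(T-1)}+C_1\epsilon_0^2\big)\Big]J_k .$$
For large $T$ and small $\epsilon_0$, the bracket is at most $e^{-c_1\delta/2}$. If also $C_1\epsilon_0^2\le\frac12$, then Lemma 3 gives $J_0\le2C_1|x_0|^2$. By (9), the closed-loop state satisfies $|x|^2\le C_3J_k$ on $[k\delta,(k+1)\delta]$.

(b) Start from the guess $u_*$. Under zero input, (15) becomes $\dot x=\rho x/v$. Along the tail of the next warm start we thus have $Q\ge q/2$ and $\dot V\ge\rho$. That warm start costs at least
$$(T-\delta)\ell_*+\delta(q/2+\rho)+V(1)\ \ge\ T\ell_*+V(1)=J_T(u_*;1).$$
The planner may therefore return $u_*$ at every step.

(c) Start from the plan $u$ of Theorem 2. After time $\delta$ the state is again $x_0$. Since $F(x,0)=0$, the next warm start costs
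$$J_T(u;x_0)-\int_0^\delta\ell\,dt+\delta Q(x(T))\ \ge\ J_T(u;x_0),$$
by property 3. The planner may therefore return $u$ at every step.

In (b) and (c), on all other arguments we let the planner be the gradient flow planner of Section 4.1. ∎

**Proof of Theorem 4.**

*Step 1: the excess cost.* Let $P(x,u)=\ell(x,u)+vxF(x,u)-\ell_*$. Since $\dot V=vxF$,
$$J_T(u;x_0)=T\ell_*+V(x_0)+\mathcal E(u),\qquad \mathcal E(u)=\int_0^TP\,dt .$$
Put $\nu=u-xu_*$, $z=e\cdot\nu/x$ and $\Omega(z)=1-\omega(\zeta_*+z)$. On the neighborhood of $[1,\infty)$ where $h=1-x^{-2}$, substituting (15) gives
$$\begin{aligned}P&=\tfrac12\nu^\top M\nu+\ell_*(x^2-1)\,\Omega(z),\\ P_u\nu&=\nu^\top M\nu+\ell_*(x^2-1)\,z\Omega'(z),\\ P_x&=-y\cdot\nu+2\ell_*x\,\Omega(z)-\ell_*(x-x^{-1})(z+\zeta_*)\,\Omega'(z).\end{aligned}$$
The function $\Omega$ is smooth and nonincreasing, vanishes for $z\ge0$, and has compactly supported derivative. Hence, with $C$ denoting constants that depend only on the system and cost,
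$$0\le\Omega\le C\min\{|z|,z^2\},\qquad|\Omega'|\le C|z|,\qquad z\Omega'\ge0.$$
For a sufficiently small $\eta\in(0,\frac14)$, it follows that, for all $x\ge1-2\eta$ and all $u$,
$$\tfrac{\alpha_R}4|\nu|^2\le P\le C|\nu|^2,\qquad|P_u|\ge\tfrac{\alpha_R}2|\nu|,\qquad|P_x|\le C|\nu|.\tag{20}$$

*Step 2: a barrier independent of $T$.* Let $\varphi_t$ be the flow on $[1-2\eta,\infty)$ of
$$f(x)=F(x,xu_*)=-\frac{\ell_*}v\Big(x-\frac1x\Big).$$
We have $f(1)=0$, $f'\le-\ell_*/v$ and $|F(x,u)-f(x)|\le L_F|\nu|$. Every trajectory that stays in $[1-2\eta,\infty)$ therefore satisfies
$$|x(t)-\varphi_t(x(0))|\le L_F\int_0^t\exp\!\big(-\tfrac{\ell_*}{v}(t-\tau)\big)|\nu(\tau)|\,d\tau\le C_4\|\nu\|_2,\tag{21}$$
with $C_4$ independent of $T$.

Let $\mathcal I=[1-\eta,X]$, an interval that $\varphi_t$ maps into itself. If $x(0)\in\mathcal I$ and $\min_tx(t)=1-2\eta$, then (20) and (21) give
$$\mathcal E\ge\frac{\alpha_R\eta^2}{4C_4^2}=:2b .$$

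For an initial state in $\mathcal I$, call an input *captured* if $\min_tx(t)>1-2\eta$ and $\mathcal E<2b$. Both quantities are $L^2$-continuous, so the captured inputs form an open set. This set contains the input generated by the feedback $u=xu_*$.

Along a continuous path that starts at a captured input and never exceeds its cost, $\min_tx(t)$ cannot reach $1-2\eta$. A continuously descending planner thus maps captured warm starts to captured plans.

*Step 3: returned plans have small excess.* For a captured plan, put $\hat p=p-vx$. Equation (2) becomes
$$-\dot{\hat p}=P_x+\hat pF_x,\qquad\hat p(T)=0,\qquad G^\top=P_u+\hat pF_u .$$
By (20), both $|\nu|$ and $|\dot{\hat p}|$ are at most $C(|G|+|\hat p|)$. Grönwall's inequality yields $\|\nu\|_2\le C_T\|G\|_2$, where $C_T$ may depend on $T$. Assumption 5 gives
$$\|G\|_2\le\epsilon_0\big(T\ell_*+V(X)+2b\big)^{1/2}.$$

For $t\ge\delta$ we have $\varphi_t(\mathcal I)\subset\varphi_\delta(\mathcal I)$, which is a compact subset of the interior of $\mathcal I$. By (20) and (21), we can therefore choose $\bar\epsilon$ so that every returned captured plan has $\mathcal E\le b$ and $x(\delta),x(T)\in\mathcal I$.

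*Step 4: the next warm start is captured.* Since $P\ge0$ along the plan, its shifted part has excess at most $b$. On the zero-input tail the state lies in $[1-\eta,\,X\exp(\rho\delta/v)]$, and $\nu=-xu_*$. By (20), the tail adds at most $C\delta X^2\exp(2\rho\delta/v)$. Choose $\delta_0$, independently of $T$, so that this is less than $b$ for all $\delta\le\delta_0$.

By induction, a captured initial guess makes every subsequent plan captured. The closed-loop state then stays above $1-2\eta>\frac12$. ∎
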